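# On competitive exclusion in the two-variant network SIRS epidemic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two variants of a pathogen with complete but waning cross-immunity on a common connected network. The variants have proportional transmission rates, proportional recovery rates, arbitrary loss-of-immunity rates, and reproduction numbers $R_1>R_2>1$. There is no coexistence equilibrium, and only the equilibrium of variant 1 is stable. We prove that competitive exclusion can nevertheless fail, however large $R_1/R_2$ is, and we find the exact threshold when infections by variant 2 last $g\ge1$ times as long as those by variant 1. Let $u>1$ solve $u-1-\ln u=\ln R_2$. If $R_1/R_2\ge e^{(g-1)u}/g$, then on every network each trajectory containing variant 1 converges to the equilibrium of variant 1. Otherwise, for a suitable network and suitable loss-of-immunity rates, both variants persist and oscillate forever from an open set of initial conditions. The networks constructed are large and directed, their recovery profile takes two values, and variant 2 confers much longer immunity on them than variant 1. For $g<1$ we obtain a sufficient condition for exclusion.

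## I. Introduction

When several variants of a pathogen compete for the same hosts, one wants to know which of them will remain. The classical answer is the competitive exclusion principle: in a well-mixed population with complete cross-immunity, only the variant with the largest basic reproduction number survives. It was proved for an SIR model by Bremermann and Thieme [1], and recent work treats classes of strains with rank-one transmission [2].

On networks, the question is well understood for two viruses that confer no immunity. The bivirus SIS model is a monotone system, and for generic parameters almost all its trajectories converge to an equilibrium [3]. If the viruses have proportional rates on a common graph, only the equilibrium of the stronger one is stable [3], [4].

Temporary immunity destroys monotonicity. For a single variant, Gatti and Como [5] showed that much of the SIS picture survives. For any irreducible interaction matrix and heterogeneous rates, the equilibria of the network SIRS model are the fixed points of a monotone map, and above the threshold the endemic equilibrium is unique and locally asymptotically stable. They point out that their fixed-point iteration does not by itself determine the dynamics. They conjecture global stability, and prove it for rank-one matrices with homogeneous recovery. This suggests asking whether equilibria and reproduction numbers also decide the outcome of competition in their model.

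Several ways of escaping exclusion are known in other models. Partial cross-immunity permits coexistence [6]. Consumers with different nonlinear responses can share one resource by generating cycles [7]. A longer infectious period can be an advantage in stochastic metapopulations [8], or under noise and periodic forcing [9]. The model considered here has complete cross-immunity, mass-action incidence and constant coefficients, and is deterministic.

In this paper, we show that reproduction numbers do not decide the outcome, and we identify the additional quantity that is needed. To each variant we attach an interval, consisting of the mean generation times at which a long chain of transmissions can still grow. If the interval of variant 1 contains that of variant 2, then variant 1 wins on every network, whatever the immunity durations (Theorem 1). If the interval of variant 2 extends further to the right, then we construct a network and loss-of-immunity rates for which a self-sustained wave keeps both variants present (Theorem 2). Together these results give a necessary and sufficient condition for exclusion on all networks whenever variant 2 has an infectious period at least as long as that of variant 1 (Corollary 1). For instance, a variant with $R_2=2$ can persist against one with $R_1=14$ if its infections last twice as long. It can never do so against one with $R_1=15$ and the same ratio of infectious periods.

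The exclusion proof is a network counterpart of the comparison of powers of prevalences in [1]. The endpoints of our intervals are the constants that govern first and last births in branching processes [10]. The coexistence construction uses the classical idea of a pulse circulating on a ring of excitable elements [11]. As an auxiliary step we also prove the single-variant statement conjectured in [5], using Volterra functions [12] weighted as in Guo, Li and Shuai [13].

Section II presents the model and Section III its equilibria. Section IV contains the main results, which Section V illustrates. Technical proofs are in the appendices.

## II. Two-variant network SIRS epidemic model

A *network* consists of a finite set $\mathcal V$ of populations, a nonnegative irreducible interaction matrix $W$, and a positive recovery profile $\gamma$. Variant $k\in\{1,2\}$ has a transmission factor $\beta_k>0$, a recovery factor $g_k>0$, and a positive loss-of-immunity profile $\delta^k$. Superscripts on $y$, $z$ and $\delta$ always label variants.

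In population $i$, let $x_i$ be the susceptible fraction, $y_i^k$ the fraction infected by variant $k$, and $z_i^k$ the fraction recovered from variant $k$ and immune to both. The model is

$$
\begin{cases}
\dot x_i=\sum_k\big(\delta_i^kz_i^k-\beta_kx_i(Wy^k)_i\big),\\
\dot y_i^k=\beta_kx_i(Wy^k)_i-g_k\gamma_iy_i^k,\\
\dot z_i^k=g_k\gamma_iy_i^k-\delta_i^kz_i^k .
\end{cases}\tag{1}
$$

Its state space $\mathcal X$ consists of the nonnegative states whose five fractions sum to one at each node. With one variant absent, (1) is the model of [5].

We write $[v]$ for the diagonal matrix of a vector $v$ and $\rho$ for the spectral radius, and set $M=[\gamma]^{-1}W$. Moving a scalar factor from $W$ to both $\beta_k$, we normalize $\rho(M)=1$. The basic reproduction numbers are then $R_k=\beta_k/g_k$. Throughout the paper,

$$R_1>R_2>1 .$$

**Lemma 1.** *The set $\mathcal X$ is positively invariant for (1). Moreover:*

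*(i) $x(t)>\mathbf 0$ for $t>0$, and if $y^k(0)\ne\mathbf 0$, then $y^k(t)>\mathbf 0$ for $t>0$;*

*(ii) if $y^1(0)+y^2(0)\neq\mathbf 0$, then there is $\epsilon_0>0$ such that $y_i^1(t)+y_i^2(t)\ge\epsilon_0$ for all $i$ and all $t\ge1$.*

*Proof.* See Appendix A. ∎

## III. Equilibrium points

We use the following facts from [5, Corollary 1 and the proof of Theorem 3]. A single-variant model with reproduction number larger than one has exactly one equilibrium with $y\ne\mathbf 0$, and its Jacobian there, in the variables $(y,z)$, is Hurwitz. Let $E_k$ be the corresponding equilibrium of (1) in which only variant $k$ is present.

**Proposition 1.** *The only equilibria of (1) are the disease-free equilibrium, $E_1$ and $E_2$. The point $E_1$ is locally exponentially stable, and the other two are unstable.*

*Proof.* At an equilibrium with $y^k\ne\mathbf 0$ we have $y^k>\mathbf 0$ and $R_k[x]My^k=y^k$. Hence $\rho([x]M)=1/R_k$, which cannot hold for both $k$.

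At $E_1$ the Jacobian is block triangular. Its diagonal blocks are the single-variant Jacobian, $-[\delta^2]$, and the Metzler matrix $g_2[\gamma](R_2[x]M-I)$. The last is Hurwitz because $\rho(R_2[x]M)=R_2/R_1<1$. At the other two equilibria $\rho(R_1[x]M)>1$, so the block $g_1[\gamma](R_1[x]M-I)$ is unstable. ∎

Thus the local analysis predicts that variant 1 wins on every network.

## IV. Stability analysis

Let $\phi(u)=u-1-\ln u$. For each variant, let $T_k^-<1/g_k<T_k^+$ be the two solutions of

$$\phi(g_kT)=\ln R_k .\tag{2}$$

To interpret them, consider $L$ successive transmissions through fully susceptible populations, with unit link weights and $\gamma_i=1$. The density of such chains with total duration $\tau L$ is, by Stirling's formula,

$$\beta_k^L\frac{(\tau L)^{L-1}}{(L-1)!}e^{-g_k\tau L}=\exp\big(L[\ln R_k-\phi(g_k\tau)]+O(\ln L)\big).\tag{3}$$

It grows exponentially in $L$ exactly when $T_k^-<\tau<T_k^+$.

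### A. Exclusion on every network

We need two preliminary results. The first is the statement conjectured in [5].

**Proposition 2.** *In the single-variant network SIRS model with irreducible interaction matrix, positive rates and reproduction number larger than one, every trajectory with $y(0)\ne\mathbf 0$ converges to the endemic equilibrium.*

*Proof.* See Appendix B. ∎

**Lemma 2.** *If $[T_2^-,T_2^+]\subseteq[T_1^-,T_1^+]$, then there are $\theta\in(0,1)$ and $g_0>0$ such that*

$$g_2=\theta g_1+(1-\theta)g_0,\qquad \beta_2\le\beta_1^\theta g_0^{1-\theta}.$$

*Proof.* If $g_1=g_2$, take $g_0=g_1$ and $\theta=\ln R_2/\ln R_1$. Otherwise take $g_0=1/T_2^+$ if $g_1>g_2$, and $g_0=1/T_2^-$ if $g_1<g_2$. Then $g_2$ lies strictly between $g_0$ and $g_1$, which determines $\theta$.

Since $1/g_0\in[T_k^-,T_k^+]$, we have $\ln(\beta_k/g_0)\ge g_k/g_0-1$ for both $k$, with equality for $k=2$. Hence

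$$\ln(\beta_2/g_0)=\theta(g_1/g_0-1)\le\theta\ln(\beta_1/g_0).\qquad∎$$

**Theorem 1.** *Consider the model (1) on any network and with any positive profiles $\delta^1,\delta^2$. If $[T_2^-,T_2^+]\subseteq[T_1^-,T_1^+]$, then every trajectory with $y^1(0)\ne\mathbf 0$ converges to $E_1$, and $y^2$ decays exponentially.*

*Proof.* Let $v>\mathbf 0$ satisfy $Mv=v$. For $t\ge1$ define

$$w_i=(y_i^1)^\theta v_i^{1-\theta},\qquad \xi_i=(My^1)_i/y_i^1 .$$

Hölder's inequality gives $(Mw)_i\le\xi_i^\theta w_i$. By Lemma 2 and the weighted arithmetic–geometric mean inequality,

$$\beta_2x_i\xi_i^\theta\le(\beta_1x_i\xi_i)^\theta(g_0x_i)^{1-\theta}\le\theta\beta_1x_i\xi_i+(1-\theta)g_0x_i .$$

Since $\dot w_i=\theta\gamma_i(\beta_1x_i\xi_i-g_1)w_i$, it follows that

$$\dot w_i\ge\gamma_i\big(\beta_2x_i(Mw)_i-g_2w_i\big)+(1-\theta)g_0\gamma_i(1-x_i)w_i .$$

By Lemma 1(ii), $1-x_i\ge\epsilon_0$. Put $\lambda=(1-\theta)g_0\epsilon_0\min_i\gamma_i$. Then $e^{-\lambda t}w$ is a positive supersolution of the cooperative linear system solved by $y^2$. Therefore $y^2(t)\le Ke^{-\lambda t}w(t)$ for some $K$ and all $t\ge1$. As $w$ is bounded, $y^2$ decays exponentially and $z^2\to\mathbf 0$.

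The $\omega$-limit set is thus a compact invariant subset of $\{y^2=z^2=\mathbf 0,\ y^1\ge\epsilon_0\mathbf 1\}$. By Proposition 2 it lies in the region of attraction of $E_1$. An asymptotically stable equilibrium attracts compact subsets of its region of attraction uniformly, so the $\omega$-limit set is $\{E_1\}$. ∎

### B. Persistent coexistence

Assume now that $T_2^+>T_1^+$. Since $g_1T_1^+>g_2T_2^+$ by (2), this forces $g_1>g_2$. Dividing all $\beta_k,g_k$ by $g_2$ and multiplying $W,\gamma$ by $g_2$ leaves (1) unchanged. We may therefore take $g_2=1$ and $g_1=g>1$.

Choose $\tau_1$ in $(\max\{1,T_1^+\},T_2^+)$ so close to $T_2^+$ that

$$\phi(g\tau_1)-\phi(g)=\phi(\tau_1)+(g-1)(\tau_1-1)>\ln R_2 .$$

We also have $\phi(g\tau_1)>\ln R_1$. Hence there is a rational $\alpha>0$ such that $A=R_1(R_1/R_2)^\alpha$ satisfies $\ln R_2+\phi(g)<\ln A<\phi(g\tau_1)$. By continuity there is $\tau_0\in(1,\tau_1)$ with

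$$\ln A-\phi(g\tau_0)>\ln R_2,\qquad \ln A<\phi(g\tau_1),\qquad \ln R_2>\phi(\tau_1).\tag{4}$$

Let $L$ be a large integer such that $\alpha L$ is an integer, and put

$$\mu=e^{-L^{3/2}},\qquad N=2\lceil1/\mu\rceil .$$

The network depends on three more parameters $c,\varepsilon,\nu>0$. A link of weight $m$ from $i'$ to $i$ means $M_{ii'}=m$.

- There are $N$ *gates*, indexed modulo $N$. A directed path leads from gate $j$ to gate $j+1$ through $\alpha L$ *fast relays* followed by $L$ *slow relays*. Its first link has weight $\varepsilon$, its last has weight $R_2^{-\alpha L}/\varepsilon$, and the others have weight $1$.
- A *hub* $o$ has a link of weight $b=4/(R_1-1)$ to every gate. It receives a link of weight $\nu$ from gate $0$, and has a self-loop specified below.
- We set $\gamma_i=1$ at slow relays, $\gamma_i=c$ elsewhere, and $W=[\gamma]M$. At every node, $\delta_i^1=cg$ and $\delta_i^2=\mu$.

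The gates and relays form a cycle whose weights have product less than one, so its matrix $M_r$ has spectral radius less than one. Let $v=(I-M_r)^{-1}b\mathbf 1_{\rm gates}>\mathbf 0$, with entry $v_0$ at gate $0$. Give the self-loop of the hub the weight $1-\nu v_0$, which is positive for small $\nu$. Then $M$ is irreducible and fixes the positive vector $(v,1)$, so $\rho(M)=1$.

The mechanism is as follows. The hosts of a resting gate cycle rapidly through infections by variant 1. An outbreak of variant 2 moves them into long immunity, after which the gate emits almost no infection of either kind. By (3) and (4), the residual signal reaching the next gate at time $\tau_1L$ is exponentially small for variant 1 and exponentially large for variant 2. The next gate therefore has an outbreak too. The ring is long enough for immunity to wane before the wave returns.

To make this precise, define at gate $j$

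$$s_j=x_j+y_j^1+z_j^1,\qquad f_j=cR_2x_j(My^2)_j,\qquad \psi_j=f_j/s_j .$$

Thus $s_j$ is the pool of hosts not held by variant 2, $f_j$ is the incidence of variant 2, and $\psi_j$ is the rate at which the pool is drained. For $t<0$ set $s_j=1$ and $f_j=0$, except that $f_0=1$ on $[-1,0)$. For $u\ge0$ let

$$h_1(u)=\frac{(Ag)^Lu^{L-1}e^{-gu}}{(L-1)!},\qquad h_2(u)=\frac{R_2^Lu^{L-1}e^{-u}}{(L-1)!},$$

and write $(h*f)(t)=\int_0^\infty h(u)f(t-u)\,du$.

**Lemma 3.** *Let $C=32R_1$. For every sufficiently large $L$ there are $c,\varepsilon,\nu>0$ and a nonempty relatively open set $\mathcal U\subset\mathcal X$ such that, along every trajectory starting in $\mathcal U$, we have $R_1by_o^1\ge1$,*

$$0<s_0(0)\le2\mu,\qquad s_j(0)\ge0.9\quad(j\ne0),\tag{5}$$

*and, for all $j$ and all $t\ge0$,*

$$\mu\max\{0,\,0.9-s_j\}\le\dot s_j+f_j\le\mu,\tag{6}$$

$$\frac1C\,\frac{h_2*f_j}{1+h_1*s_j}-\mu^2\le\psi_{j+1}\le C\,\frac{h_2*f_j}{1+h_1*s_j}+\mu^2 .\tag{7}$$

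*Proof.* See Appendix C. ∎

**Lemma 4.** *If $L$ is sufficiently large, then every trajectory satisfying (5)–(7) admits times $-1=t_0<t_1<\cdots$ such that, for all $j\ge0$,*

$$\tau_0L\le t_{j+1}-t_j\le\tau_1L,\qquad \int_{t_j}^{t_j+\sqrt L}f_j\,dt\ge\frac14 .$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *Let $\beta_k,g_k$ satisfy $R_1>R_2>1$ and $T_2^+>T_1^+$. Then there are a network with $\rho(M)=1$, node-independent profiles $\delta^1,\delta^2$, and a nonempty relatively open set $\mathcal U\subset\mathcal X$ such that every trajectory of (1) starting in $\mathcal U$ satisfies*

$$\liminf_{t\to\infty}y_i^k(t)>0\qquad\text{for all } i\in\mathcal V,\ k\in\{1,2\}.$$

*The $\omega$-limit set of such a trajectory contains no equilibrium.*

*Proof.* Take the network and the set $\mathcal U$ of Lemma 3, with $L$ large enough for Lemma 4. Variant 1 is bounded away from zero at the hub. At a gate, $\dot y_j^2=f_j-cy_j^2$. Hence, for $j\ge1$,

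$$y_j^2(t)\ge\tfrac14e^{-c(\sqrt L+\tau_1L)}\qquad\text{for } t\in[t_j+\sqrt L,\ t_{j+1}+\sqrt L].$$

The trajectory therefore eventually stays in a compact set on which $y^1\ne\mathbf 0$ and $y^2\ne\mathbf 0$. By Lemma 1(i), the time-one map sends this set to a compact set on which all $y_i^k$ are positive. The last assertion follows from Proposition 1. ∎

The two theorems match, and give the exact threshold.

**Corollary 1.** *Let $R_1>R_2>1$ and $g=g_1/g_2\ge1$, and let $u>1$ solve $\phi(u)=\ln R_2$. The following are equivalent:*

*(i) for every network and all positive $\delta^1,\delta^2$, every trajectory with $y^1(0)\ne\mathbf 0$ satisfies $y^2(t)\to\mathbf 0$;*

*(ii) for every network and all positive $\delta^1,\delta^2$, every such trajectory converges to $E_1$;*

*(iii) $R_1\ge R^*:=R_2\,e^{(g-1)u}/g$.*

*Proof.* By (2), $g_1T_1^-<g_2T_2^-$, so $T_1^-<T_2^-$. By Theorems 1 and 2, each of (i) and (ii) is then equivalent to $T_1^+\ge T_2^+$. Since $g_1T_2^+=gu>1$, this means $\ln R_1\ge\phi(gu)=\ln R_2+(g-1)u-\ln g$. ∎

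## V. Examples

**Example 1.** For $R_2=2$ we have $u\approx2.678$, and Corollary 1 gives the following values.

| Ratio $g$ of infectious periods | 1 | 1.2 | 2 | 3 |
|---|---|---|---|---|
| Threshold $R^*$ | 2 | 2.85 | 14.6 | 141 |

For every fixed $g>1$, the ratio $R^*/R_2$ tends to infinity with $R_2$. So even if the infectious periods differ by only one percent, no fixed ratio $R_1/R_2$ guarantees exclusion.

**Example 2.** Let $W=ab^T$ with $a,b>\mathbf 0$, and let $\gamma=\mathbf 1$. When both variants are present,

$$\frac{d}{dt}\Big(\frac{\ln b^Ty^2}{\beta_2}-\frac{\ln b^Ty^1}{\beta_1}\Big)=\frac1{R_1}-\frac1{R_2}<0 .$$

As in [1], variant 2 always dies out. Passing from this class to the general networks of [5] leaves the long-term behavior of one variant qualitatively unchanged, by Proposition 2. By Theorem 2, it can change the outcome of competition between two.

## VI. Conclusion

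In the two-variant network SIRS model, a variant can persist although it has the smaller reproduction number, cannot invade its competitor's equilibrium, and has no equilibrium in common with it. When its infectious period is at least as long as its competitor's, Corollary 1 says exactly for which parameters this is possible.

The only parameters left undecided are those with $T_2^-<T_1^-$, which requires $g_2>g_1$. We also do not know the threshold within the classes of symmetric matrices, homogeneous recovery profiles, or equal immunity durations. Theorem 1 applies to these classes, but our construction lies outside them.

## Appendix A. Proof of Lemma 1

The five fractions at a node have constant sum. Each has a nonnegative inflow and an outflow proportional to itself, so $\mathcal X$ is positively invariant. At least one fraction is initially positive, and by variation of constants positivity passes from $y_i^k$ to $z_i^k$ to $x_i$. Thus $x(t)>\mathbf 0$ for $t>0$. Each $y^k$ then solves a linear system with an irreducible Metzler matrix, which proves (i).

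For (ii), let $\ell>\mathbf 0$ satisfy $\ell^TM=\ell^T$ and put $P=\ell^T[\gamma]^{-1}(y^1+y^2)$. Then

$$\dot P\ge\sum_k\big(\beta_k\min_ix_i-g_k\big)\ell^Ty^k .$$

So $\dot P\ge-KP$ for some constant $K$, and $\dot P\ge0$ whenever $\min_ix_i\ge1/R_2$.

By the equations for $z^k$, there are $p,T>0$ such that $P\le p$ on $[t-T,t]$ implies $\min_ix_i(t)\ge1/R_2$. On an interval where $P\le p$, the function $P$ can therefore decrease only during the first $T$ units of time. Hence $P(t)\ge p':=e^{-KT}\min\{p,P(0)\}$ for all $t\ge0$. By (i), the time-one image of the compact set $\{P\ge p'\}$ is a compact set on which $y^1+y^2>\mathbf 0$. ∎

## Appendix B. Proof of Proposition 2

After absorbing the variant's factors into $W$ and $\gamma$, the system is

$$\dot x_i=-x_i(Wy)_i+\delta_i(1-x_i-y_i),\qquad \dot y_i=x_i(Wy)_i-\gamma_iy_i .$$

By Lemma 1(i) we may assume $x,y>\mathbf 0$. With stars denoting endemic values, let

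$$V_i=x_i^*\phi(x_i/x_i^*)+(1+\delta_i/\gamma_i)\,y_i^*\phi(y_i/y_i^*).$$

Fix a node, drop its index, and set

$$p=\frac{x^*}{x},\qquad q=\frac{x\,(Wy)}{\gamma y},\qquad Y=\frac y{y^*},\qquad U=\frac{Wy}{Wy^*}=pqY .$$

Then

$$\dot V_i=(1-p)\big(\delta(1-x-y)-\gamma yq\big)+(\gamma+\delta)(y-y^*)(q-1).$$

Using $(\gamma+\delta)y^*=\delta(1-x^*)$ and $x^*-x=x(p-1)$, this becomes

$$\dot V_i=\delta(1-x^*)\big(\phi(U)-\phi(Y)\big)-\delta D,$$

where

$$D=(1-x^*)\big(\phi(p)+\phi(q)\big)+x(p-1)^2-y(1-p)(q-1).$$

We claim that $D>0$ unless $p=q=1$. This is clear if $(1-p)(q-1)\le0$. Otherwise, use $y\le1-x=1-x^*+x(p-1)$ and the identity $\phi(p)+\phi(q)-(1-p)(q-1)=\phi(pq)$ to get

$$D\ge(1-x^*)\phi(pq)+xq(p-1)^2>0 .$$

Restoring indices, $U=PY$ for the irreducible stochastic matrix $P_{ij}=W_{ij}y_j^*/(Wy^*)_i$. Let $\pi$ be its stationary distribution. Jensen's inequality gives $\sum_i\pi_i\phi(U_i)\le\sum_i\pi_i\phi(Y_i)$. Therefore

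$$V=\sum_i\frac{\pi_iV_i}{\delta_i(1-x_i^*)}\qquad\text{satisfies}\qquad \dot V\le-\sum_i\frac{\pi_iD_i}{1-x_i^*}\le0 .$$

The sublevel sets of $V$ are compact subsets of $\{x,y>\mathbf 0\}$. Along a trajectory contained in $\{\dot V=0\}$ we have $x=x^*$ and $\dot y=\mathbf 0$, so that trajectory is the endemic equilibrium. LaSalle's invariance principle completes the proof. ∎

## Appendix C. Proof of Lemma 3

Fix $L$. We choose, in this order, $c$ large, $\varepsilon$ small, $\nu$ small, and $\mathcal U$ a small neighborhood of a reference state. Bounds written $O(\cdot)$ may depend on $L$, but are uniform in $t\ge0$ and in these choices. At gate $j$ put

$$a_j=R_1(My^1)_j,\qquad e_j=cR_2(My^2)_j .$$

The incidences of the two variants at the gate are $cg\,a_jx_j$ and $f_j=e_jx_j$.

*The reference state.* The hub is at $x_o=1/R_1$, $y_o^1=z_o^1=(1-1/R_1)/2$.

By the *linear relay equations* we mean the equations for $y^1,y^2$ at the relays, with $x$ replaced by $1$. Drive them on $t<0$ by $y_j^1=1/3$ and by the bounded solution of $\dot y_j^2=f_j-cy_j^2$. The bounded solutions, evaluated at $t=0$, specify $y^1,y^2$ at the relays and $y^2$ at the gates. The relays have $z^1=z^2=0$.

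At the gates, let $s_0=\mu$ and $s_j=1$ for $j\ne0$, and set

$$(x_j,y_j^1,z_j^1)=s_j\,\bar p(a_j),\qquad \bar p(a)=\frac{(1,a,a)}{1+2a}.$$

The remaining hosts of gate $0$ are in $z_0^2$. Then (5) holds, with $s_0(0)\ge\mu/2$, if $\mathcal U$ is small.

*The hub.* For $\nu=0$ the hub is a one-node instance of (1). Its reference state is its equilibrium $E_1$, which is exponentially stable and has $R_1by_o^1=2$. For $\nu>0$ its vector field changes by a term that tends to zero with $\nu$, uniformly on $\mathcal X$. A local quadratic Lyapunov function shows that, for small $\nu$ and $\mathcal U$, the hub stays as close to that equilibrium as we wish. We can thus ensure

$$1\le R_1by_o^1\le3,\qquad |\dot y_o^1|\le1,\qquad cR_2by_o^2\le\mu^2/2 .\tag{8}$$

*The relays.* Since $x\le1$ and $y_j^k\le1$, at every relay $y^k=O(\varepsilon)$ and $z^k=O(c\varepsilon)$. For small $\varepsilon$, therefore, $x\ge2^{-1/(L+\alpha L)}$ at every relay. By comparison, the values $y^k$ at the last relay of a path lie between $1/2$ and $1$ times those of the linear relay equations with the same inputs and initial data.

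For the reference initial data, the linear equations contribute

$$R_1\,h_1*k_1*y_j^1\ \text{ to } a_{j+1},\qquad R_2\,h_2*k_2*f_j\ \text{ to } e_{j+1}.$$

Here $k_1,k_2$ are Erlang probability densities with means $O(1/c)$. They account for the fast relays and, in the case of $k_2$, for the equation of $y_j^2$. We have used $R_2^{-\alpha L}R_1^{L+\alpha L}=A^L$. Moving the initial data within $\mathcal U$ changes these contributions by arbitrarily little, uniformly in time.

The identity $\dot s_j+f_j=\mu z_j^2=\mu(1-s_j-y_j^2)$ gives the upper bound in (6). Consequently, for every real $t$,

$$\int_t^{t+1}f_j\le2,\qquad (h_2*f_j)(t)\le2\sum_{n\ge0}\max_{[n,n+1]}h_2\le6R_2^L .\tag{9}$$

The last inequality holds because $h_2$ is unimodal, with integral $R_2^L$ and maximum at most $R_2^L$. The same bounds hold with $k_2*f_j$ in place of $f_j$. Hence $f_j\le e_j=O(1)$ and $y_j^2=O(1/c)$, which gives the lower bound in (6) for large $c$.

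The inputs $y_j^1,f_j$ are thus bounded independently of $c$. Moreover $h_1*k_1\to h_1$ and $h_2*k_2\to h_2$ in $L^1$ as $c\to\infty$. Together with (8), this yields $a_{j+1}\ge1$ and

$$
\begin{aligned}
\tfrac12(1+h_1*y_j^1)&\le a_{j+1}\le4+R_1\,h_1*y_j^1,\\
\tfrac12\,h_2*f_j-\mu^2&\le e_{j+1}\le R_1\,h_2*f_j+\mu^2 .
\end{aligned}\tag{10}
$$

In particular $a_j=O(1)$. Also $\dot a_j=O(1)$, by (8) and because the last relay is slow.

*The gates.* From $\dot s_j\ge\mu(0.9-s_j)-e_js_j$ we get $1/s_j=O(1)$. Let $d=(x_j,y_j^1,z_j^1)/s_j-\bar p(a_j)$. Then

$$\dot d=cg\begin{pmatrix}-a_j&0&1\\ a_j&-1&0\\ 0&1&-1\end{pmatrix}d+O(1).$$

The three entries of $d$ sum to zero, so an entry of largest modulus has sign weakly opposite to both others. Since $a_j\ge1$, the upper right derivative of $\|d\|_\infty$ is at most $-cg\|d\|_\infty+O(1)$. Hence $\|d(t)\|_\infty\le\|d(0)\|_\infty+O(1/c)$.

For $a\ge1$ we have $a/(1+2a)\in[1/3,1/2]$. For large $c$ and small $\mathcal U$ it follows that

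$$\tfrac14\le y_j^1/s_j\le1,\qquad \tfrac14\le a_jx_j/s_j\le1 .$$

The first pair of bounds also holds for $t<0$. With (10), it gives

$$\tfrac18(1+h_1*s_j)\le a_{j+1}\le4R_1(1+h_1*s_j).$$

The second pair gives $e_j/(4a_j)\le\psi_j\le e_j/a_j$. Combining these with (10) and $a_j\ge1$ proves (7). ∎

## Appendix D. Proof of Lemma 4

Put

$$\Delta=\sqrt L,\qquad \Theta=L^2,\qquad \kappa=L^{-4},\qquad \eta=5\Theta\mu .$$

All estimates hold for large $L$. The symbols $K,\lambda$ denote positive constants independent of $L$, and $K$ may change from line to line. Note that $\mu$ and $\eta$ decay faster than any exponential in $L$.

We say that gate $j$ *fires at time $t$* if

- (F1) $s_j\ge1/2$ on $[t-L,t]$;
- (F2) $\int_t^{t+\Delta}f_j\ge1/4$;
- (F3) $s_j\le\eta$ on $[t+\Delta,t+4\Theta]$.

By (5), (6) and the convention for negative times, gate $0$ fires at $t_0=-1$.

### Step 1: a firing drains the next gate

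Suppose that gate $j$ fires at $t_j\ge-1$. Let $t_{j+1}$ be the first time $t\ge t_j$ at which $\psi_{j+1}(t)\ge\kappa$. We show that $\tau_0L\le t_{j+1}-t_j\le\tau_1L$, and that gate $j+1$ satisfies (F3) at $t_{j+1}$.

Measure time from $t_j$, and write $F=h_2*f_j$ and $G=1+h_1*s_j$. At the negative original times, where (7) is not asserted, we have $j=0$ and $\psi_1=0$.

First let $0\le t\le\tau_0L$. The interval $[t,t+L]$ contains a unit subinterval of $[L-1,\tau_0L+1]$, where $h_1$ is decreasing. By (F1),

$$G(t)\ge\tfrac12h_1(\tau_0L+1)=\exp\big(L[\ln A-\phi(g\tau_0)]+o(L)\big).$$

By (4) and (9), $F/G$ is exponentially small in $L$. Thus $\psi_{j+1}(t)<\kappa$.

Now let $\tau_0L\le t\le\tau_1L+\Delta$, and define

$$F_0(t)=\int_0^\Delta h_2(t-u)f_j(u)\,du,\qquad G_0(t)=\int_{-\infty}^\Delta h_1(t-u)s_j(u)\,du .$$

On $[\tau_0L-\Delta,\infty)$ both kernels have logarithmic derivative at most $-\lambda$. By (F2) and (4), decreasing $\lambda$ if necessary,

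$$F_0(t)\ge h_2(t)/4\ge e^{\lambda L}.$$

By (9), the times $u<0$ contribute at most $2\sum_{n\ge0}h_2(t+n)\le Kh_2(t)$ to $F$. By (F3) and (6), the times $u>\Delta$ contribute at most $R_2^L(\eta+\mu t)\le1$ to $F$ and at most $\eta A^L\le1$ to $G$. Hence

$$F_0\le F\le KF_0,\qquad G_0\le G\le2+G_0 .\tag{11}$$

At $t=\tau_1L$, (4) gives $G_0\le\int_{t-\Delta}^\infty h_1\le1$, so $\psi_{j+1}>\kappa$ by (7). Therefore $t':=t_{j+1}-t_j$ lies in $[\tau_0L,\tau_1L]$. By (7) and (11), $G_0(t')/F_0(t')\le K/\kappa$.

For $0\le r\le\Delta$, the explicit form of the kernels gives

$$F_0(t'+r)\ge e^{-r}\Big(1+\frac r{t'}\Big)^{L-1}F_0(t'),$$

$$G_0(t'+r)\le e^{-gr}\Big(1+\frac r{t'-\Delta}\Big)^{L-1}G_0(t').$$

The ratio of the second power to the first is at most $\exp\big(Lr\Delta/(t'(t'-\Delta))\big)\le e$. So, for $\Delta/2\le r\le\Delta$,

$$\frac{G(t'+r)}{F(t'+r)}\le2e^{-\lambda L}+KL^4e^{-(g-1)\Delta/2}.$$

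By (7), $\psi_{j+1}(t'+r)\ge L^2$ for these $r$. Then (6) gives

$$s_{j+1}(t'+\Delta)\le e^{-L^2\Delta/2}+\mu/L^2\le\mu .$$

Since $\dot s_{j+1}\le\mu$, property (F3) follows.

If gate $j+1$ also satisfies (F1) at $t_{j+1}$, then $f_{j+1}\ge-\dot s_{j+1}$ gives (F2). Only (F1) remains to be proved.

### Step 2: damping away from the wave

We return to the original time variable. For any gate $i$ and any $t\ge0$, we claim:

- (D1) if $\psi_i\le m\le\kappa$ on $[t-\Theta,t)$, then $\psi_{i+1}(t)\le m/4+2\mu^2$;
- (D2) if $s_i\le\eta$ on $[t-\Theta,t]$, then $\psi_{i+1}(t)\le\kappa/2$.

By (9), times before $t-\Theta$ contribute at most $2\sum_{n\ge0}h_2(\Theta+n)\le e^{-\Theta/2}\le\mu^2/C$ to $(h_2*f_i)(t)$. In (D2), the remaining times contribute at most $R_2^L(\eta+\mu\Theta)$, and (7) proves the claim.

In (D1), we have $s_i(u)\le2s_i(u')$ whenever $u\le u'$ lie in the window. This follows from $\dot s_i\ge-\kappa s_i$ and (5). For $i=0$, the hypothesis prevents the window from containing negative times. Consequently

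$$\int_0^\Theta h_2(u)f_i(t-u)\,du\le2m\int_0^\Theta h_2(u)\,s_i(t-u/g)\,du\le2m\,(R_2/A)^L\,(h_1*s_i)(t).$$

Since $2C(R_2/A)^L\le1/4$, claim (D1) follows from (7).

### Step 3: induction

Call gate $l$ (modulo $N$) *busy* during $[t_l,t_l+3\Theta)$. We prove by induction on $j$ that gates $0,\dots,j$ fire at $t_0,\dots,t_j$, and that up to time $t_j$

$$\psi_i\le\kappa\quad\text{whenever gate } i \text{ is not busy.}\tag{12}$$

This holds for $j=0$. Assume it for $j$, and define $t_{j+1}$ by Step 1.

*Extension of (12) to time $t_{j+1}$.* Gate $j+1$ satisfies the bound on $[t_j,t_{j+1}]$ by definition. Suppose that another gate $i$ has $\psi_i(t)\ge\kappa$ at a time $t$ of this interval at which it is not busy. Choose $i$ and $t$ with $t$ earliest. Necessarily $t\ge0$.

If gate $i-1$ is never busy during $[t-\Theta,t)$, then (D1) gives $\psi_i(t)<\kappa$. Otherwise $i-1\equiv l$ for some $l\le j$ with $t_l>t-4\Theta$. Here $l<j$, since $i\not\equiv j+1$. Thus gate $i$ has fired at $t_{l+1}\le t$. As it is no longer busy, $t\ge t_l+3\Theta$. Hence $[t-\Theta,t]\subset[t_l+\Delta,t_l+4\Theta]$, and (F3) and (D2) give $\psi_i(t)<\kappa$. Both cases contradict the choice of $t$.

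*Refilling of gate $j+1$.* If $j\le\Theta$, put $\sigma'=0$. Then $s_{j+1}(\sigma')\ge0.9$ by (5).

If $j>\Theta$, put $\sigma'=t_{j-\Theta}$. Put also $\sigma=t_{j-N/2}$ when $j>N/2$, and $\sigma=0$ otherwise. None of the gates $j+1-\Theta,\dots,j+1$ is busy during $[\sigma-\Theta^2,\sigma']$. Indeed, their firings on earlier laps, if any, have index at most $j+1-N$, and so occur at least $(N/2-1)L$ before $\sigma$. Starting from (12) and applying (D1) $\Theta$ times along these gates, we obtain

$$\psi_{j+1}\le4^{-\Theta}\kappa+3\mu^2\le\mu/10\qquad\text{on }[\sigma,\sigma'].$$

At negative times the intermediate bounds hold because these gates have $\psi=0$.

By (6), $\dot s_{j+1}\ge\mu(0.9-1.1\,s_{j+1})$ on $[\sigma,\sigma']$. Either $\sigma=0$ and $s_{j+1}(0)\ge0.9$, or $\sigma'-\sigma\ge(N/2-\Theta)L\ge10/\mu$. In both cases $s_{j+1}(\sigma')\ge0.8$.

For every $j$, gate $j+1$ is not busy during $[\sigma',t_{j+1})$. This interval has length at most $(\Theta+1)\tau_1L$, so (6) and (12) give

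$$s_{j+1}\ge0.8\,e^{-\kappa(\Theta+1)\tau_1L}\ge\tfrac12\qquad\text{on }[\sigma',t_{j+1}].$$

Since $\sigma'\le t_{j+1}-L$, this proves (F1). Gate $j+1$ therefore fires at $t_{j+1}$, which completes the induction. ∎

## References

[1] H. J. Bremermann and H. R. Thieme, "A competitive exclusion principle for pathogen virulence," *J. Math. Biol.*, vol. 27, pp. 179–190, 1989.

[2] R. Adenane, F. Avram, M. Beldiman, and A.-D. Halanay, "A Perron-Volterra Lyapunov function for mathematical epidemiology reaction networks (MERN) with non-interacting rank-one strains," arXiv:2605.01755, 2026.

[3] M. Ye, B. D. O. Anderson, and J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," *SIAM J. Control Optim.*, vol. 60, no. 2, 2022.

[4] B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos, "Winner takes all: Competing viruses or ideas on fair-play networks," in *Proc. 21st Int. Conf. World Wide Web*, 2012.

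[5] G. Gatti and G. Como, "On the dynamic behavior of the network SIRS epidemic model," arXiv:2604.21065, 2026.

[6] N. Gavish, "Revisiting the exclusion principle in epidemiology at its ultimate limit," arXiv:2405.09813, 2024.

[7] R. A. Armstrong and R. McGehee, "Competitive exclusion," *Amer. Naturalist*, vol. 115, pp. 151–170, 1980.

[8] C. Poletto, S. Meloni, V. Colizza, Y. Moreno, and A. Vespignani, "Host mobility drives pathogen competition in spatially structured populations," *PLoS Comput. Biol.*, vol. 9, no. 8, 2013.

[9] M. M. de Oliveira and R. Dickman, "The advantage of being slow: The quasi-neutral contact process," arXiv:1705.03819, 2017.

[10] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Adv. Appl. Probab.*, vol. 8, pp. 446–459, 1976.

[11] N. Wiener and A. Rosenblueth, "The mathematical formulation of the problem of conduction of impulses in a network of connected excitable elements, specifically in cardiac muscle," *Arch. Inst. Cardiol. México*, vol. 16, pp. 205–265, 1946.

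[12] A. Korobeinikov and G. C. Wake, "Lyapunov functions and global stability for SIR, SIRS, and SIS epidemiological models," *Appl. Math. Lett.*, vol. 15, pp. 955–960, 2002.

[13] H. Guo, M. Y. Li, and Z. Shuai, "A graph-theoretic approach to the method of global Lyapunov functions," *Proc. Amer. Math. Soc.*, vol. 136, pp. 2793–2802, 2008.
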